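\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\tr{\mathrm{tr}}
\def\diag{\mathrm{diag}}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cI{\mathcal I}
\def\eps{\varepsilon}
\def\qed{\hfill$\square$\medskip}

\begin{document}
\title{\bf When Is Scalar Invariance Free in\\ High-Dimensional Location Testing?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the dimensions in which a location test can be made scalar invariant without losing power. The data are normal scale mixtures, the scatter matrix is well conditioned but otherwise arbitrary, and power is averaged over local Mahalanobis shells. Every test can be matched at all scatter matrices by a scalar-invariant test, using an arbitrarily small fraction of extra observations, if and only if $p\log n=o(n^2)$. The matching test can be taken to be a spatial-sign test with exact level. For the unstandardized inverse-norm sign test the condition is $p=o(n^2)$, and the matching test is computed by a convex program. When $p/n^2\to\infty$, this unstandardized test can be more efficient than every scalar-invariant test by an arbitrarily large factor.
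\end{abstract}

\section{Introduction}
Let $X_1,\ldots,X_n$ be a $p$-variate sample with center $\theta$, and consider
\[
H_0:\theta=0\quad\text{versus}\quad H_1:\theta\ne0 .
\]
For $p\ge n$ the affine invariance of Hotelling's test has to be replaced by something weaker. The tests of Bai and Saranadasa (1996), Chen and Qin (2010) and Wang, Peng and Li (2015) are invariant under rotations. Those of Srivastava and Du (2008) and Park and Ayyala (2013) are \emph{scalar invariant}: they do not change under $X_i\mapsto\Delta X_i$ for positive diagonal $\Delta$. Feng and Sun (2016) combined scalar invariance with spatial signs. In an example with diagonal scatter, they found that their test can gain an unbounded factor over that of Wang, Peng and Li, while losing only $1/\sqrt2$ in the opposite extreme. They concluded that a test should be scalar invariant, and much later work adopts this requirement; see Feng (2026).

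Can the requirement always be met without loss? An invariant test must discard the marginal scales, and these may carry information about the correlations. The Hunt--Stein theorem (Lehmann and Romano 2005, Chapter 8) does not settle the question, since it compares only worst-case powers over families closed under rescaling. Most optimality results for high-dimensional location tests concern restricted families of statistics. Feng, Liu and Ma (2021) optimize the radial weight in a sign test. Li et al.\ (2020) and Robinson and Latimer (2025) optimize a regularized Hotelling statistic, of which Feng, Zhou and Wang (2026) and Zhao, Feng and Wang (2026) give robust versions. On invariance itself, Wang (2026) gives power benchmarks for scale-invariant tests in a restricted normal experiment. Hansen, Ploberger and Tong (2026) show that unknown scales leave a power envelope for covariance testing unchanged. We know of no result that compares scalar-invariant location tests with all tests, at each scatter matrix.

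We make this comparison and find two sharp thresholds. Scalar-invariant tests form an asymptotically complete class exactly when $p\log n=o(n^2)$. They can match the unstandardized inverse-norm sign test exactly when $p=o(n^2)$. In the latter range we give an explicit test that is as powerful as both the standardized and the unstandardized sign test. The order $n^2$ also appears in Feng and Sun's conditions, where it controls the error in estimating the scales. Here it has another origin: $n$ observations suffice to choose among $\exp\{o(n^2)\}$ quadratic tests, and in general no more. A related barrier at $n\asymp\sqrt p$ is known for quadratic functionals (Kong and Valiant 2018). Section 2 gives the tests and the main theorems, and Section 3 an example. The proofs are in the appendix.

\section{Robust Scalar-Invariant Tests}
\subsection{The proposed test statistic}
We observe
\begin{equation}\label{model}
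X_i=\theta+s_i\Sigma^{1/2}Z_i ,
\end{equation}
where the $Z_i$ are $N(0,I_p)$, the $s_i>0$ have a common law $F$, and all these variables are independent. The model contains the normal, multivariate $t$ and contaminated normal distributions. Write $U(x)=x/\|x\|$, and let $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms of a matrix. Let $\cB_M$ be the set of symmetric matrices with eigenvalues in $[M^{-1},M]$. Let $\cA_K$ be the set of symmetric $A$ with $\|A\|_F^2=p$ and $\|A\|\le K$. To \emph{normalize} a matrix is to rescale it to squared Frobenius norm $p$. Put
\[
\rho(A,\Sigma)=\frac{\tr(A\Sigma)}{\{p\,\tr(A\Sigma A\Sigma)\}^{1/2}}\in[-1,1].
\]

Given $N$ observations, fix $B\ge3$ and form disjoint groups $I_0,\ldots,I_B$ of size $\lfloor N/(B+1)\rfloor$. Let $\hat D$ be the diagonal matrix whose $j$th entry is the median of $X_{ij}^2$, $i\in I_0$. Set
\[
U_i=U(\hat D^{-1/2}X_i),\qquad r_i=\|\hat D^{-1/2}X_i\| .
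\]
A \emph{weight rule} is a possibly randomized map from a list of unit vectors to $\cA_K$ that is unchanged when any vector is multiplied by $-1$. For $1\le k<l\le B$, apply the rule to the $U_i$ in the groups other than $I_0,I_k,I_l$, and call the result $\hat A_{kl}$. For $i\in I_k$ and $j\in I_l$ put $h_{ij}=U_i^T\hat A_{kl}U_j/(r_ir_j)$. The statistic is
\[
T_N=\binom B2^{-1/2}\sum_{1\le k<l\le B}
\frac{\sum_{i\in I_k,j\in I_l}h_{ij}}{\big(\sum_{i\in I_k,j\in I_l}h_{ij}^2\big)^{1/2}} .
\]
We reject when the upper-tail $p$-value of $T_N$ under independent random sign changes of the observations is at most $\alpha$. The factor $1/(r_ir_j)$ is due to Feng, Liu and Ma (2021). The splitting is a block form of the leave-two-out device of Park and Ayyala (2013) and Feng and Sun (2016); see also Kim and Ramdas (2024).

One rule is of particular interest. Divide its input into two halves of equal size, and let $S_1,S_2$ be the averages of $pU_iU_i^T$ over the halves. With $\circ$ the entrywise product, solve
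\begin{equation}\label{qp}
\hat w=\mathop{\rm argmin}_{w\in[M^{-2},M^2]^p}\ \big\{w^T(S_1\circ S_2)w-2\cdot{\bf1}^Tw\big\},
\end{equation}
and normalize $\diag(\hat w)$. The program is convex, because $S_1\circ S_2$ is positive semidefinite. It tends to give less weight to a coordinate that is correlated with many others.

For comparison, let $W_\kappa$, $\kappa\in\{0,1\}$, be the sign-change test based on
\[
\sum_{i<j}\big(\|X_i\|\,\|X_j\|\big)^{-\kappa}\,U(X_i)^TU(X_j).
\]
Thus $W_0$ uses the statistic of Wang, Peng and Li (2015), and $W_1$ is its inverse-norm version. Neither is scalar invariant.

\subsection{Asymptotic results}
Fix $\alpha\in(0,1)$, $\lambda>0$ and $M>1$, and let $n\to\infty$ with $p=p_n$. Sample sizes $N$ satisfy $n\le N=O(n)$. We assume throughout:
\begin{itemize}
\item[(C1)] $\log n=o(p)$ and $\log p=o(n)$;
\item[(C2)] $F$ is fixed and $\zeta=E(s_1^{-2})<\infty$.
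\end{itemize}
No positive moment of $s_1$ is needed. As in Wald (1943), we average power over Mahalanobis shells. For a test $\phi$ on $N$ observations, $\beta(\phi;\Sigma,\lambda)$ is its rejection probability when $\Sigma^{-1/2}\theta$ is uniformly distributed on the sphere
\[
N\zeta\,\theta^T\Sigma^{-1}\theta=\lambda\sqrt{2p}.
\]
A sequence of tests has \emph{asymptotic level} $\alpha$ if its size is at most $\alpha+o(1)$, uniformly over $\Sigma\in\cB_M$. Let $z_\alpha=\Phi^{-1}(1-\alpha)$, let $R$ be the correlation matrix of $\Sigma$, and let $\hat R$ be $\hat D^{-1/2}\Sigma\hat D^{-1/2}$ rescaled to trace $p$.

\begin{thm}\label{t1}
(i) The test based on $T_N$ is scalar invariant. Its size is at most $\alpha$ whenever the $X_i$ are independent, symmetric about $0$ and have continuous marginals.

(ii) For fixed $B$ and $K$, uniformly over $\Sigma\in\cB_M$ and over weight rules,
\[
\beta(T_N;\Sigma,\lambda)=E_0\,\Phi(-z_\alpha+\lambda\gamma_B\bar\rho)+o(1),\qquad \gamma_B=\frac{\sqrt{B(B-1)}}{B+1},
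\]
where $\bar\rho$ is the average of the $\rho(\hat A_{kl},\hat R)$ and $E_0$ is expectation under $H_0$.

(iii) With $\vartheta=(Es_1^{-1})^2/\zeta\le1$, uniformly over $\Sigma\in\cB_M$,
\[
\beta(W_\kappa;\Sigma,\lambda)=\Phi\{-z_\alpha+\lambda\vartheta^{1-\kappa}\rho(I,\Sigma)\}+o(1).
\]
\end{thm}

The factor $\gamma_B$ tends to one as $B\to\infty$. We call the coefficient of $\lambda$ in such a formula the efficiency. On these shells, the local power formula of Feng and Sun corresponds to efficiency $\vartheta\rho(I,R)$.

Let $\phi_n$ be tests on $n$ observations. We say that $\phi_n$ is \emph{matched} if, for every $\eps>0$, there are scalar-invariant tests $\psi_n$ on $N=\lceil(1+\eps)n\rceil$ observations, of asymptotic level $\alpha$, such that
\[
\limsup_{n\to\infty}\ \sup_{\Sigma\in\cB_M}\big\{\beta(\phi_n;\Sigma,\lambda)-\beta(\psi_n;\Sigma,\lambda N/n)\big\}\le\eps .
\]
The factor $N/n$ makes the two powers refer to the same alternatives. By invariance, $\psi_n$ keeps its power at every rescaling $\Delta\Sigma\Delta$, however unequal the scales.

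\begin{thm}\label{t2}
The test $W_1$ is matched if and only if $p=o(n^2)$. For normal data the same is true of $W_0$. If $p=o(n^2)$, then the rule (\ref{qp}) gives, uniformly over $\Sigma\in\cB_M$,
\begin{equation}\label{dom}
\beta(T_n;\Sigma,\lambda)\ge\Phi\big[-z_\alpha+\lambda\gamma_B\max\{\rho(I,\Sigma),\rho(I,R)\}\big]-o(1).
\end{equation}
\end{thm}

So below $n^2$ one need not choose between standardizing and not standardizing, and no extra observations are used. Our main result replaces $W_1$ by an arbitrary test, which may depend on $F$ and may exploit any structure in $\Sigma$.

\begin{thm}\label{t3}
Every sequence of tests of asymptotic level $\alpha$ is matched if and only if
\[
p\log n=o(n^2).
\]
When this condition holds, the matching test can be taken to be $T_N$ with a suitable weight rule.
\end{thm}

The logarithm has a simple explanation. Each marginal scale can be read to a precision $n^{-c}$, so the scales can carry on the order of $p\log n$ bits about the best weight matrix. The test $W_1$ benefits only from the leading digits, which carry on the order of $p$ bits. An invariant test must recover this information by comparing candidates, and it can compare $\exp\{o(n^2)\}$ of them. The rule constructed for Theorem \ref{t3} is an exhaustive search and, unlike (\ref{qp}), is not meant for computation. We make no claim for unbounded eigenvalues or for power in a least favorable direction.

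\section{An Example}
The following model shows how large the loss can be. Fix $a>0$ and let $\nu=\lceil p/(2a)\rceil$. Given an orthogonal projection $P$ of rank $r$, define a random matrix $\Sigma_*$ by
\begin{equation}\label{prior}
\Sigma_*=I\ \text{ on }\ker P,\qquad \Sigma_*=\nu\,\mathcal W^{-1}\ \text{ on }\mathrm{range}\,P,
\end{equation}
where $\mathcal W$ is an $r\times r$ standard Wishart matrix with $\nu+r$ degrees of freedom. Put $A_*=I-aP/(1+a)$.

In this section $P$ is diagonal, with independent fair $0$--$1$ entries, and $\Sigma=A_*^{1/2}\Sigma_*A_*^{1/2}$. About half of the coordinates are then weakly correlated with one another, and these have smaller variances. For $M$ large enough in terms of $a$, we have $\Sigma\in\cB_M$ with probability tending to one.

\begin{thm}\label{t4}
Suppose $p/n^2\to\infty$, and average over this random $\Sigma$. Every scalar-invariant test on $N=O(n)$ observations with asymptotic level $\alpha$ satisfies
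\[
E\beta(\psi;\Sigma,\lambda)\le\Phi\Big(-z_\alpha+\lambda\sqrt{\tfrac{2}{2+a}}\Big)+o(1).
\]
The test $T_N$ with $\hat A_{kl}=I$ attains this efficiency up to the factor $\gamma_B$. In contrast,
\[
E\beta(W_1;\Sigma,\lambda)\to\Phi\Big(-z_\alpha+\lambda\sqrt{\tfrac{2+a}{2+2a}}\Big).
\]
\end{thm}

Plain diagonal standardization is therefore optimal among invariant tests in this model. Yet its efficiency relative to $W_1$ is $2\sqrt{1+a}/(2+a)$, which tends to zero as $a\to\infty$. Table 1 evaluates these limits. For $p=o(n^2)$ the gap disappears, by (\ref{dom}).

\begin{table}[ht]
\centering
\caption{Limiting efficiencies when $p/n^2\to\infty$.}
\vspace{0.1cm}
\begin{tabular}{lcccc}\hline\hline
&$a=1$&$a=3$&$a=8$&$a=24$\\ \hline
Best scalar-invariant test&0.816&0.632&0.447&0.277\\
Unstandardized test $W_1$&0.866&0.791&0.745&0.721\\
Ratio&0.943&0.800&0.600&0.385\\ \hline\hline
\end{tabular}
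\end{table}

\section{Appendix}
Positive constants $c,C$ may change from line to line and do not depend on $n$ or on $\Sigma\in\cB_M$. All remainders are uniform over $\cB_M$. Except in Lemma \ref{extract}, where $\lambda$ is fixed, they are also uniform for bounded $\lambda$. We use two elementary facts about $\rho$. First, $\rho(\Delta^{-1}A\Delta^{-1},\Delta\Sigma\Delta)=\rho(A,\Sigma)$ for positive diagonal $\Delta$. Second, $|\rho(A,\Sigma)-\rho(A,\Sigma')|\le C\|\Sigma-\Sigma'\|$ for all $A\neq0$ and $\Sigma,\Sigma'$ in a fixed $\cB_{M'}$. We also use that $u\mapsto\Phi\{\Phi^{-1}(u)+\delta\}$ is concave for $\delta\ge0$.

\subsection{Preliminary lemmas}
Put $\tau=\lambda\sqrt{2/p}$ and $v_i=s_i^{-1}/(\sum_ls_l^{-2})^{1/2}$. By (C2), $\max_iv_i\to0$ in probability. Let $O(s)$ be an orthogonal matrix with first column $v$, and set
\[
(x,Y)=(X_1/s_1,\ldots,X_N/s_N)\,O(s),\qquad x\in\mathbb R^p,\quad Y\in\mathbb R^{p\times(N-1)} .
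\]
The data are a function of $(s,x,Y)$.

\begin{lem}\label{reduce}
Under $H_0$, the columns of $(x,Y)$ are independent $N(0,\Sigma)$ vectors, independent of $s$. Under the averaged alternative, the law of $(s,x,Y)$ is within $o(1)$ in total variation of the law obtained from $H_0$ by multiplying $x$ by $\sqrt{1+\tau}$.
\end{lem}

\noindent{\it Proof.} Given $s$ and $\theta$, only $x$ has a nonzero mean, namely $(\sum s_i^{-2})^{1/2}\theta$. Under both laws being compared, $\Sigma^{-1/2}x$ is spherically symmetric given $s$. Its squared norm is noncentral $\chi^2_p$, with noncentrality $\delta=\tau p\sum s_i^{-2}/(N\zeta)$ in one case and a random $\delta'\sim\tau\chi^2_p$ in the other. The law of large numbers gives $E|\delta-\delta'|=o(\sqrt p)$. The total variation distance between $\chi^2_q$ and $\chi^2_{q+2}$ is at most $q^{-1/2}$. By the Poisson mixture representation, the distance between the two noncentral laws is thus at most $|\delta-\delta'|/\sqrt p$. \qed

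\begin{lem}\label{pilot}
Let $m_F$ be the median of $s_1^2Z_{11}^2$. Under $H_0$,
\[
\max_j|\hat D_{jj}/(m_F\Sigma_{jj})-1|=O_P\big(\sqrt{\log p/n}\big).
\]
Hence $\|\hat R-R\|\to0$ in probability. With probability tending to one, $\hat R\in\cB_{2M^2}$ and $\hat R=\Delta\Sigma\Delta$ for a diagonal $\Delta$ with $(2M)^{-1}\le\Delta_{jj}^2\le2M$.
\end{lem}

\noindent{\it Proof.} Each $X_{ij}^2/\Sigma_{jj}$ has the law of $s_1^2Z_{11}^2$, whose density is positive and continuous on $(0,\infty)$. Apply Hoeffding's inequality and a union bound, and note that $R\in\cB_{M^2}$. \qed

\begin{lem}\label{bilin}
Let $u,u'\in\mathbb R^N$ be unit vectors whose largest absolute entries tend to zero. Let $H,H'$ be symmetric, with Frobenius norm one and operator norms tending to zero. For a set $\mathcal P$ of pairs $i<j$, put $g_{ij}=u_iu_jZ_i^THZ_j$ and $g'_{ij}=u'_iu'_jZ_i^TH'Z_j$ on $\mathcal P$, and zero elsewhere. Then
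\[
\sum_{\mathcal P}g_{ij}g'_{ij}=\tr(HH')\sum_{\mathcal P}u_iu'_iu_ju'_j+o_P(1),
\]
and the symmetric matrix $g$ with these entries has $\|g\|=o_P(1)$.
\end{lem}

\noindent{\it Proof.} The bilinear forms have bounded fourth moments. The displayed main term is the mean. Only pairs sharing an index contribute to the variance, which is therefore at most $C\max|u_iu'_i|$. In $E\tr(g^4)$, cycles through four distinct indices contribute at most $\tr(H^4)\le\|H\|^2$, and the others at most $C\max u_i^2$. \qed

The next lemma is the source of the order $n^2$.

\begin{lem}\label{select}
Let $R_0\in\cB_{2M^2}$ have trace $p$, and let $m\asymp n$. Let $V_1,V_2$ be independent $p\times m$ matrices with independent columns distributed as $\sqrt p\,U(R_0^{1/2}Z)$. Define
\[
\hat f_1(A)=\frac{\tr(V_1^TAV_1)}{mp},\qquad \hat f_2(A)=\frac{\|V_1^TAV_2\|_F}{m\sqrt p},
\]
\[
f_1(A)=\frac{\tr(AR_0)}p,\qquad f_2(A)^2=\frac{\tr(AR_0AR_0)}{p},\qquad f_2\ge0 .
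\]
Consider a fixed family of $\exp[o\{n\min(n,p)\}]$ symmetric matrices with uniformly bounded operator norms. Then $\hat f_1-f_1$ and $\hat f_2-f_2$ tend to zero in probability, uniformly over the family.
\end{lem}

\noindent{\it Proof.} Each $V_l$ is a $C$-Lipschitz image of the uniform law on a product of spheres of radius $\sqrt p$. The logarithmic Sobolev inequality on such a product (Ledoux 2001, Chapter 5) gives
\begin{equation}\label{conc}
P\{|f(V_l)-Ef(V_l)|>t\}\le2e^{-ct^2}
\end{equation}
for every $f$ that is $1$-Lipschitz in Frobenius norm. For nonnegative $f$, the mean and the root mean square therefore differ by at most $C$ times the Lipschitz constant.

Let $\Gamma$ be the covariance matrix of one column. With $G\sim N(0,R_0)$, the Cauchy--Schwarz inequality gives
\[
\|\Gamma-R_0\|\le C\{E(p/\|G\|^2-1)^2\}^{1/2}\to0 .
\]
The statistic $\hat f_1(A)$ has mean $\tr(A\Gamma)/p$, and $\tilde f(A)=\|\Gamma^{1/2}AV_2\|_F/\sqrt{mp}$ has mean square $\tr(A\Gamma A\Gamma)/p$. Both are $C/\sqrt{mp}$-Lipschitz. So they are within $\delta$ of $f_1(A)$ and $f_2(A)$, except with probability $Ce^{-c\delta^2mp}$.

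By (\ref{conc}) and a net argument, $\|V_2\|\le C\sqrt{p+m}$ with probability tending to one. This event does not involve $A$. On it, given $V_2$, the statistic $\hat f_2(A)$ has mean square $\tilde f(A)^2$ and Lipschitz constant $C\{(p+m)/(m^2p)\}^{1/2}$. It is thus within $\delta$ of $\tilde f(A)$, except with probability $Ce^{-c\delta^2m\min(m,p)}$. A union bound finishes the proof. \qed

\subsection{Proof of Theorem \ref{t1}}
Rescaling the coordinates leaves every $\hat D^{-1/2}X_i$ unchanged. Changing the signs of observations leaves $\hat D$ and the $\hat A_{kl}$ unchanged. Part (i) follows from the usual argument for randomization tests.

For (ii), we may use the alternative of Lemma \ref{reduce}. Its likelihood ratio $\mathcal L$ has bounded second moment $(1-\tau^2)^{-p/2}$. Under $H_0$,
\[
\log\mathcal L=\frac{\tau\|\sum_iv_iZ_i\|^2}{2(1+\tau)}-\frac p2\log(1+\tau)=\lambda Q-\frac{\lambda^2}2+o_P(1),\qquad
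Q=\sum_{i<j}q_{ij},
\]
where $q_{ij}=\sqrt{2/p}\,v_iv_jZ_i^TZ_j$. Here we used that $\sum_iv_i^2(\|Z_i\|^2-p)/\sqrt{2p}$ has conditional variance $\sum v_i^4\to0$. By Lemma \ref{bilin}, $\sum_{i<j}q_{ij}^2\to1$ and $\|q\|\to0$ in probability.

Fix $k<l$, and condition on $s$, on the other groups and on the randomization in the rule. Let $L$ be the multiple of $\hat D^{-1/2}\Sigma^{1/2}$ with $LL^T=\hat R$. Up to a common positive factor,
\[
h_{ij}=\frac p{\|LZ_i\|^2}\,\frac p{\|LZ_j\|^2}\,v_iv_jZ_i^THZ_j,\qquad
H=\frac{L^T\hat A_{kl}L}{\|L^T\hat A_{kl}L\|_F}.
\]
By Lemma \ref{pilot}, $\|H\|=O_P(p^{-1/2})$. Since $\log n=o(p)$, the first two factors tend to one uniformly in $i,j$. Also $\sum_{i\in I_k}v_i^2\to1/(B+1)$ and $\tr(H)/\sqrt p=\rho(\hat A_{kl},\hat R)$. Lemma \ref{bilin} shows that the block $(h_{ij})$, divided by its Frobenius norm, has operator norm $o_P(1)$. Its inner product with the corresponding block of $q$ is
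\[
\sqrt2\,\rho(\hat A_{kl},\hat R)/(B+1)+o_P(1).
\]

Now condition on everything except the signs of the $N$ observations. Then $T_N$ and $Q$ are off-diagonal quadratic forms in independent signs. Their variances are $1$ and $1+o_P(1)$, and their covariance is $\gamma_B\bar\rho+o_P(1)$. Such a form is asymptotically normal when its coefficient matrix has bounded Frobenius norm and vanishing operator norm (de Jong 1987). Applying this to linear combinations shows that $(T_N,Q)$ is conditionally asymptotically bivariate normal, and that the critical value tends to $z_\alpha$. As $\mathcal L$ is uniformly integrable,
\[
\beta(T_N;\Sigma,\lambda)=E_0\big[1\{T_N>z_\alpha\}\mathcal L\big]+o(1)=E_0\Phi(-z_\alpha+\lambda\gamma_B\bar\rho)+o(1).
\]

Part (iii) is the same calculation over all pairs, with $H=\Sigma/\|\Sigma\|_F$. The weights are $u_i=v_i$ for $W_1$ and $u_i=N^{-1/2}$ for $W_0$. The correlation with $Q$ is $(\sum u_iv_i)^2\rho(I,\Sigma)+o_P(1)$, and $(\sum v_i)^2/N\to\vartheta$. \qed

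\subsection{Proof of Theorem \ref{t2}}
\paragraph{Sufficiency.} Let $p=o(n^2)$. Work under $H_0$ and condition on $\hat D$. The inputs of the rule are independent copies of $U(\hat R^{1/2}Z)$. In the notation of Lemma \ref{select},
\[
\hat f_2(\diag\,w)^2=w^T(S_1\circ S_2)w/p,\qquad f_2(\diag\,w)^2=w^T(\hat R\circ\hat R)w/p .
\]
The cube $[-M^2,M^2]^p$ has a $\delta$-net in the maximum norm with $e^{O(p)}$ points, and Lemma \ref{select} applies to it. Since $\hat f_2$ is a seminorm, its supremum on the cube is at most its maximum on the net plus $\delta M^{-2}$ times that supremum. So the supremum is bounded, and $\hat f_2-f_2\to0$ uniformly on the cube. Together with $\|\hat R-R\|\to0$, this shows that $\hat w$ maximizes
\[
G(w)=\{2\cdot{\bf1}^Tw-w^T(R\circ R)w\}/p
\]
over $[M^{-2},M^2]^p$, up to $o_P(1)$.

For positive $w$ we have $\max_{t>0}G(tw)=\rho(\diag\,w,R)^2$. The points
\[
w_j=\Sigma_{jj}\,\tr(\Sigma)/\tr(\Sigma^2)\qquad\text{and}\qquad w_j=p/\tr(R^2)
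\]
are feasible, and give $G=\rho(I,\Sigma)^2$ and $G=\rho(I,R)^2$ respectively. Therefore
\[
\rho(\diag\,\hat w,\hat R)\ge\max\{\rho(I,\Sigma),\rho(I,R)\}-o_P(1).
\]
Theorem \ref{t1} gives (\ref{dom}), and taking $B$ large matches both $W_0$ and $W_1$.

\paragraph{A lower bound.} We use the prior (\ref{prior}) with $P$ block diagonal. The blocks are $P_l=(I+J_l)/2$, where the $J_l$ are independent $b\times b$ matrices from one of two designs:
\begin{itemize}
\item[(D1)] $b=1$, and $J_l=\pm1$ with equal probabilities;
\item[(D2)] $b=2d$ with $d=\lfloor n^{1/4}\rfloor$, and $J_l=\left(\begin{smallmatrix}0&\Pi_l\\ \Pi_l^T&0\end{smallmatrix}\right)$ for a uniform random permutation matrix $\Pi_l$.
\end{itemize}
We set $P=0$ on the fewer than $b$ coordinates left over. In both designs $J_l^2=I$ and $E\tr J_l=0$. We will always have $b=o(p)$, so $r/p\to1/2$.

The Marchenko--Pastur law and the convergence of the extreme eigenvalues (Bai and Silverstein 2010) give the following facts, in probability. The eigenvalues of $\Sigma_*$ lie within $o(1)$ of the interval with endpoints $(\sqrt{1+a}\pm\sqrt a)^2$. Moreover $\tr(P\Sigma_*)/r\to1$ and $\tr(P\Sigma_*^2)/r\to1+a$. Hence
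\begin{equation}\label{limits}
\rho(I,\Sigma_*)^2\to\frac2{2+a},\qquad \rho(A_*,\Sigma_*)^2\to\frac{2+a}{2+2a}.
\end{equation}
For a unit vector $u$ in the range of $P$, the variable $\nu/(u^T\Sigma_*u)$ is $\chi^2_{\nu+1}$. Therefore
\begin{equation}\label{diag}
\max_j|(\Sigma_*)_{jj}-1|=O_P\big(\sqrt{\log p/p}\big).
\end{equation}

\begin{lem}\label{lower}
There is an absolute constant $C_0$ with the following property. Let $\mu\in[0,1]$, and suppose that $\limsup C_0aN^2/p\le\mu$ in (D1), or that $\limsup C_0aN^2/(p\log n)\le\mu$ in (D2). If a test $\psi$ on $N$ observations has size at most $\alpha+o(1)$ on average over $\Sigma_*$, then
\[
E\beta(\psi;\Sigma_*,\lambda)\le\Phi\{-z_\alpha+\lambda e(\mu)\}+o(1),\qquad e(\mu)^2=\frac{2+a\mu}{2+a+a\mu}.
\]
\end{lem}

\noindent{\it Proof.} The hypotheses imply $bN/p\to0$. By Lemma \ref{reduce}, we may suppose that $(x,Y)$ is observed and that the alternative multiplies $x$ by $\sqrt{1+\tau}$. The left-over coordinates contribute $O(\tau\sqrt b)=o(1)$ in total variation, and we ignore them.

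\emph{Step 1: exchanging rows and columns.} Given $P$, let $\mathsf Z$ be the $r\times N$ matrix of coordinates of $(x,Y)$ in an orthonormal basis of the range of $P$. Under $H_0$, integrating out $\Sigma_*$ gives it a density proportional to
\[
\det(\nu I+\mathsf Z^T\mathsf Z)^{-(\nu+r+N)/2}.
\]
The same density results if the rows of $\mathsf Z$ are independent $N(0,\Psi)$ vectors, where $\nu\Psi^{-1}$ is an $N\times N$ standard Wishart matrix with $\nu+N$ degrees of freedom. This is the matrix $t$ duality of Dawid (1981). Note that the law of $\Psi$ does not depend on $P$.

Let $\Psi_Y$ be the block of $\Psi$ belonging to $Y$. Let $\eta$ and $\omega$ be the coefficient and the residual variance in the regression of the first variable on the others. By the partitioned Wishart formulas (Muirhead 1982, Theorem 3.2.10), $\nu\Psi_Y^{-1}$ is standard Wishart with $\nu+N-1$ degrees of freedom and is independent of $(\eta,\omega)$. Also $\nu/\omega\sim\chi^2_{\nu+N}$ and $\eta\mid\omega\sim N(0,\omega I/\nu)$. Under $H_0$,
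\[
x=PY\eta+(\sqrt\omega\,P+I-P)z,
\]
where $z$ is standard normal and independent of the rest. With probability tending to one,
\begin{equation}\label{good}
\|\Psi_Y-I\|^2\le C_1N/\nu,\qquad \|\eta\|^2\le2N/\nu,\qquad (\omega-1)^2\le N/\nu .
\end{equation}
Here $C_1$ is absolute, by the singular value bounds of Davidson and Szarek (2001).

\emph{Step 2: revealing more.} Fix $t\in[0,1]$. In addition to $(x,Y)$, reveal $\Psi_Y$ and a pair $(\tilde\eta,\tilde\omega)$. The pair equals $(\eta,\omega)$ under $H_0$ and $(\sqrt{1+\tau}\,\eta,\ e^{2t\tau}\omega)$ under the alternative. This can only increase the best power.

The matrix $\Psi_Y$ has the same law under both hypotheses. Given $\tilde\omega$, the two laws of $\tilde\eta$ are within $O(\tau\sqrt N)=o(1)$ in total variation, so we may take them to be equal. The log likelihood ratio of $\tilde\omega$ is that of a $\chi^2_{\nu+N}$ scale family. Under $H_0$ it is asymptotically $N(-\sigma_1^2/2,\sigma_1^2)$, with
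\[
\sigma_1^2=(2t\tau)^2(\nu+N)/2=2\lambda^2t^2/a+o(1).
\]

Given the revealed quantities, the triples $(J_l,Y_l,x_l)$ belonging to the blocks are independent and identically distributed. The alternative only multiplies the variance of $z_l$, by $(1+\tau)e^{-2t\tau}$ on the range of $P_l$ and by $1+\tau$ on its kernel. The likelihood ratio of one triple is
\[
\mathcal L_l=1+\tfrac\tau2S(z_l,J_l)+O_{L^4}(\tau^2b),
\]
where
\[
S(z,J)=(1-t)(\|z\|^2-b)-t(z^TJz-\tr J).
\]
The likelihood ratio of the observed pair is $\ell_l=E_0(\mathcal L_l\mid x_l,Y_l)$. It has mean one, and $E_0(\ell_l-1)^4=O(b^2/p^2)$. Lyapunov's theorem and a Taylor expansion show that $\sum_l\log\ell_l$ is conditionally asymptotically $N(-\sigma_2^2/2,\sigma_2^2)$, where
\[
\sigma_2^2=\frac{\lambda^2}{2b}\,E_0\big[E_0\{S(z_l,J_l)\mid x_l,Y_l\}^2\big]+o(1).
\]

\emph{Step 3: computing $\sigma_2^2$.} Assume (\ref{good}). Then $\|x_l-z_l\|^2=O(bN/p)$ in every $L^k$ norm. Hence $S(z_l,J_l)-S(x_l,J_l)=o(\sqrt b)$ in $L^4$. Moreover, the laws of $(J_l,Y_l,x_l)$ and $(J_l,Y_l,z_l)$ have Kullback--Leibler divergence $O(bN/p)=o(1)$.

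For a variable $\xi$ with bounded fourth moment, $E\{E(\xi\mid\mathcal G)^2\}$ is continuous in the underlying law with respect to total variation. To see this, truncate $\xi$ at a level $T$, and write the quantity as the supremum of $E(2\xi g-g^2)$ over $\mathcal G$-measurable $g$ with $|g|\le T$. Applying this to $\xi=S/\sqrt b$, we may replace $x_l$ by the independent vector $z_l$. With $\bar J=E(J_l\mid Y_l)$ and $E\tr\bar J=0$, we obtain
\[
\sigma_2^2=\lambda^2\big\{(1-t)^2+t^2E\|\bar J\|_F^2/b\big\}+o(1).
\]
The main term depends on the revealed quantities only through $\Psi_Y$.

\emph{Step 4: bounding $\bar J$.} Let $\mathsf I$ be the mutual information between $J_l$ and $Y_l$, for the given $\Psi_Y$. It is at most the mean divergence of the law of $Y_l$ given $J_l$ from the standard normal law. By (\ref{good}),
\[
\mathsf I\le b\|\Psi_Y-I\|_F^2\le2C_1abN^2/p .
\]
In (D1), Pinsker's inequality gives $E\bar J^2\le2\mathsf I$.

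In (D2), let $\Pi'$ be drawn from the posterior of $\Pi_l$ given $Y_l$, and let $\mathsf F$ be the number of fixed points of $\Pi_l^T\Pi'$. Then $E\|\bar J\|_F^2=2E\mathsf F$, and the mutual information between $\Pi_l$ and $\Pi'$ is at most $\mathsf I$. If the two permutations were independent, we would have $E\binom{\mathsf F}k\le1/k!$, and hence $E(1+u)^{\mathsf F}\le e^u$ for $u>0$. The Donsker--Varadhan inequality with $u=\sqrt d$ gives
\[
E\mathsf F\le(\mathsf I+\sqrt d)/\log(1+\sqrt d).
\]
So in both designs $E\|\bar J\|_F^2/b\le\mu+o(1)$, for a suitable $C_0$.

\emph{Step 5: conclusion.} Given $\Psi_Y$, the full log likelihood ratio is asymptotically $N(-\sigma^2/2,\sigma^2)$, with
\[
\sigma^2=\sigma_1^2+\sigma_2^2\le\lambda^2\{(1-t)^2+t^2(\mu+2/a)\}+o(1).
\]
The minimum of the main term over $t$ is $\lambda^2e(\mu)^2$. By the Neyman--Pearson lemma, a test of conditional size $u$ has conditional power at most $\Phi\{\Phi^{-1}(u)+\lambda e(\mu)\}+o(1)$. Average over $\Psi_Y$ and use concavity. \qed

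\paragraph{Necessity.} Suppose that $p\ge cn^2$ along a subsequence. Use (D1) and $\Sigma=A_*^{1/2}\Sigma_*A_*^{1/2}$. Choose $a$ so small that $\Sigma\in\cB_M$ with probability tending to one, and that Lemma \ref{lower} holds with $\mu=1/2$ for all $N\le2n$.

Since $A_*$ is diagonal, a scalar-invariant test has the same size and power at $\Sigma$ as at $\Sigma_*$. Its average power against the alternatives in the definition of matching is thus at most
\[
\Phi\{-z_\alpha+\lambda(1+\eps)e(1/2)\}+o(1).
\]
On the other hand $\rho(I,\Sigma)=\rho(A_*,\Sigma_*)\to e(1)$, by (\ref{limits}). So the average power of $W_1$ tends to $\Phi\{-z_\alpha+\lambda e(1)\}$. As $e(1/2)<e(1)$, matching fails for small $\eps$. For normal data $\vartheta=1$, and the same argument applies to $W_0$. \qed

\subsection{Proof of Theorem \ref{t3}}
The plan for sufficiency is to extract from a given test a list of weight matrices, to enlarge the list by guessing the scales, and to select from it by Lemma \ref{select}. The first step averages Hessians of the test, in the manner of Maurey's sampling argument (Pisier 1981).

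\begin{lem}\label{extract}
Fix $\eps\in(0,1)$. There are constants $c,K>0$ such that, for large $n$, every test $\phi$ on $n$ observations determines a randomized map $A_\phi:\mathbb R^{p\times(n-1)}\to\cA_K$ with the following property. Suppose that $\Sigma\in\cB_M$ and $e\in[\eps,1]$, that the size of $\phi$ at $\Sigma$ is at most $\alpha+c$, and that $\beta(\phi;\Sigma,\lambda)\ge\Phi(-z_\alpha+\lambda e)$. Then the set
\[
\mathcal Y=\big\{Y:\ P\{\rho(A_\phi(Y),\Sigma)\ge e-\eps\}\ge\exp(-Kp)\big\}
\]
has probability at least $c$ when the columns of $Y$ are independent $N(0,\Sigma)$ vectors.
\end{lem}

\noindent{\it Proof.} \emph{Step 1: the map.} Put $\sigma^2=1/(2M)$. The integers $q$ and $j_0$ will be chosen below. Draw $s_1,\ldots,s_n$ from $F$ and $t$ uniformly from $[0,1]$. Let $\psi_t(x)\in[0,1]$ be the value of $\phi$ at the data determined by $(s,\sqrt{1+t\tau}\,x,Y)$. Draw $y_1,\ldots,y_q$ independently from $N(0,MI)$, and compute
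\[
\hat H=\frac1{q\sigma^2}\sum_{l=1}^qE_z\big\{\psi_t(y_l+\sigma z)(zz^T-I)\big\},\qquad z\sim N(0,I).
\]
Each expectation has Frobenius norm at most one, because $\mathrm{var}(z^THz)=2\|H\|_F^2$ for symmetric $H$. So $\|\hat H\|_F\le2M$.

We next remove the large eigenvalues of $\hat H$. Let $\xi_1,\ldots,\xi_p$ be its eigenvalues and put $\kappa_j=2^j/\sqrt p$. Then
\[
\sum_{j=1}^{j_0}\kappa_j\sum_{i:|\xi_i|>\kappa_j}|\xi_i|\le2\|\hat H\|_F^2\le8M^2 .
\]
Take the first $j$ whose term is at most $8M^2/j_0$. Write $\hat H=A+S$, where $S$ carries the eigenvalues with $|\xi_i|>\kappa_j$. With $\|\cdot\|_*$ the trace norm,
\begin{equation}\label{trim}
\|A\|\le2^{j_0}/\sqrt p,\qquad \|A\|\,\|S\|_*\le8M^2/j_0,\qquad \|S\|_*\le8M^2\sqrt p/j_0 .
\end{equation}
The map outputs $A$, normalized, if this lies in $\cA_K$. Otherwise it outputs $I$.

We first analyze it with the $y_l$ drawn from $N(0,\Sigma-\sigma^2I)$ instead, and with $Y$ random as in the statement.

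\emph{Step 2: choosing $s$, $Y$ and $t$.} Put $\pi(t)=E\psi_t(x)$, where only $x\sim N(0,\Sigma)$ is integrated out. By Lemma \ref{reduce}, the mean of $\pi(0)$ over $(s,Y)$ is the size of $\phi$, and the mean of $\pi(1)$ is its power up to $o(1)$. Let
\[
f(u)=\Phi\{\Phi^{-1}(u)+\lambda(e-\eps/3)\}.
\]
There is $\eta>0$ with $\Phi(-z_\alpha+\lambda e)-f(\alpha+\eta)\ge3\eta$ for all $e\in[\eps,1]$. Take $c\le\eta$. Concavity gives $E\{\pi(1)-f(\pi(0))\}\ge2\eta$ for large $n$. So with probability at least $\eta$,
\[
\pi(1)\ge f(\pi(0))+\eta .
\]

On this event $\pi(1)\ge\eta$ and $\pi(0)\le1-\eta$. The likelihood ratios among the laws $N(0,(1+t\tau)\Sigma)$, $0\le t\le1$, have second moments at most $\exp(2\lambda^2)$. By the Cauchy--Schwarz inequality, $\pi(t)\in[\eta',1-\eta']$ for all $t$, where $\eta'=\eta^2\exp(-2\lambda^2)$.

Let $\cI(u)=\Phi'(\Phi^{-1}(u))$ and
\[
H=E\{\psi_t(x)(\Sigma^{-1}xx^T\Sigma^{-1}-\Sigma^{-1})\}.
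\]
Differentiating the normal density gives
\[
\pi'(t)=\frac{\lambda\,\tr(H\Sigma)}{(1+t\tau)\sqrt{2p}},\qquad |\pi'(t)|\le\lambda .
\]
The function $\pi'/\cI(\pi)$ is the derivative of $\Phi^{-1}(\pi)$. It is bounded by $\lambda/\cI(\eta')$, and its integral is at least $\lambda(e-\eps/3)$. So there is a set of $t$, of measure bounded below by a positive constant, on which
\begin{equation}\label{trace}
\tr(H\Sigma)\ge(e-2\eps/3)\sqrt{2p}\ \cI(\pi(t)).
\end{equation}
Fix such $s$, $Y$ and $t$, and write $\cI$ for $\cI(\pi(t))\ge\cI(\eta')$.

\emph{Step 3: the accuracy of $A$.} The matrix $H$ is the Hessian at zero of $\mu\mapsto E\psi_t(x+\mu)$. Since $y_l+\sigma z\sim N(0,\Sigma)$, we can compute this Hessian by differentiating the density of $z$, which gives $E\hat H=H$. Hence $E\|\hat H-H\|_F^2\le4M^2/q$.

Put $\Lambda=\Sigma^{1/2}A\Sigma^{1/2}$ and let $\delta>0$. By (\ref{trim}), we can choose $q$ and $j_0$ so large that, with probability at least $1/2$,
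\[
\tr\Lambda\ge\tr(H\Sigma)-\delta\sqrt p,\qquad \|\Lambda\|_F^2\le\tr(H\Sigma A\Sigma)+\delta .
\]
For fixed $A$ we have $\tr(H\Sigma A\Sigma)=E\{\psi_t(x)Q_A\}$, where $Q_A=x^TAx-\tr\Lambda$ is a weighted sum of centered $\chi^2_1$ variables.

The $L^1$ Berry--Esseen bound (Chen, Goldstein and Shao 2011, Chapter 4) says that a sum of independent centered variables is within Wasserstein distance $\sum E|\cdot|^3/\sum E|\cdot|^2$ of the normal law with the same variance. So $Q_A$ can be coupled with a standard normal $\mathsf N$ in such a way that
\[
E\big|Q_A-\sqrt2\|\Lambda\|_F\,\mathsf N\big|\le C\|\Lambda\|=O(p^{-1/2}).
\]
Among $[0,1]$-valued variables with mean $\pi(t)$, the covariance with $\mathsf N$ is largest for the indicator of an upper tail, where it equals $\cI$. For large $n$ we get $\|\Lambda\|_F^2\le\sqrt2\,\cI\|\Lambda\|_F+2\delta$, and so $\|\Lambda\|_F\le\sqrt2\,\cI+\sqrt{2\delta}$. With (\ref{trace}),
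\[
\rho(A,\Sigma)=\frac{\tr\Lambda}{\sqrt p\,\|\Lambda\|_F}\ge\frac{(e-2\eps/3)\sqrt2\,\cI-\delta}{\sqrt2\,\cI+\sqrt{2\delta}}\ge e-\eps,
\]
if $\delta$ is small in terms of $\eps$ and $\eta'$. The bound on $\tr\Lambda$ also keeps $\|A\|_F$ away from zero. So the normalized matrix lies in $\cA_K$ for a fixed $K$.

\emph{Step 4: conclusion.} The overall probability of success is at least a constant $2c_1>0$. On a set of $Y$ of probability at least $c_1$, the conditional probability of success is then at least $c_1$. The density of $N(0,\Sigma-\sigma^2I)$ is at most $(2M^2)^{p/2}$ times that of $N(0,MI)$. Returning to the actual law of the $y_l$ therefore leaves a success probability of at least $c_1(2M^2)^{-qp/2}$. Enlarge $K$ and decrease $c$ if necessary. \qed

\paragraph{Sufficiency.} Let $p\log n=o(n^2)$, let $\phi=\phi_n$ have asymptotic level $\alpha$, and fix $\eps>0$. Take $B$ so large that the weight rule receives at least $(1+\eps/2)n$ vectors. Let $\eps'>0$ be small, and take $A_\phi$ from Lemma \ref{extract} with $\eps'$ in place of $\eps$.

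The rule first replaces each input by the member of $\{U_i,-U_i\}$ whose first nonzero coordinate is positive, times an independent random sign. This makes it sign invariant without changing the null law of its input. Put $\sigma_n=(np)^{-1/4}$. From the first $n-1$ inputs it generates a \emph{candidate} as follows.
\begin{itemize}
\item[(a)] Draw a positive diagonal matrix $\tilde\Delta$ and numbers $\tilde r_1,\ldots,\tilde r_{n-1}$. The variables $\log\tilde\Delta_{jj}$ and $\log(\tilde r_i/\sqrt p)$ are independent and uniform on $[-\log(4M),\log(4M)]$.
\item[(b)] Let $\tilde G$ have columns $\tilde r_i\tilde\Delta^{-1}U_i$. Put $Y=\tilde G+\sigma_n\Xi$, where $\Xi$ is a standard normal matrix.
\item[(c)] Normalize $\tilde\Delta^{-1}A_\phi(Y)\tilde\Delta^{-1}$.
\end{itemize}
All candidates lie in a fixed $\cA_{K'}$. The rule generates $\lceil\exp(2L_n)\rceil$ of them independently, where $L_n=C_2(n+p)\log(np)$ and $C_2$ is a large constant. It adds $I$ to the list. From the remaining inputs it computes $\hat f_1$ and $\hat f_2$, and it outputs the member $\hat A$ of the list that maximizes $\hat f_1/\hat f_2$.

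Fix $\Sigma\in\cB_M$. Let $e$ solve $\beta(\phi;\Sigma,\lambda)=\Phi(-z_\alpha+\lambda e)$, and truncate it to $[0,1]$. The likelihood ratio expansion in the proof of Theorem \ref{t1} and the Neyman--Pearson lemma give $\beta(\phi;\Sigma,\lambda)\le\Phi(-z_\alpha+\lambda)+o(1)$. So in all cases $\beta(\phi;\Sigma,\lambda)\le\Phi(-z_\alpha+\lambda e)+o(1)$. We claim that, under $H_0$,
\begin{equation}\label{claim}
\rho(\hat A,\hat R)\ge e-\eps'-o_P(1).
\end{equation}
By (C1) and $p\log n=o(n^2)$, we have $L_n=o\{n\min(n,p)\}$. The list is independent of the inputs used for selection, so Lemma \ref{select} applies conditionally on it. Also $f_2$ is bounded below on $\cA_{K'}$. It therefore suffices to show that some member of the list satisfies (\ref{claim}). If $e<\eps'$, the matrix $I$ does. Assume $e\ge\eps'$, and let $\mathcal Y$ be as in Lemma \ref{extract}.

Condition on $\hat D$, and write $\hat R=\Delta\Sigma\Delta$ as in Lemma \ref{pilot}. We may represent $U_i=U(\Delta G_i)$, where the columns $G_i$ of a matrix $G$ are independent $N(0,\Sigma)$ vectors. Define
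\[
g(w)=P(w+\sigma_n\Xi\in\mathcal Y),\qquad h(w)=\sigma_n\Phi^{-1}(g(w)).
\]
If $\mathcal Y$ has full measure then $g\equiv1$, and the bound on $g$ below is trivial. Otherwise the Neyman--Pearson lemma for a normal shift shows that $h$ is $1$-Lipschitz in Frobenius norm (see also Bakry and Ledoux 1996).

Put $G'=(\Sigma-\sigma_n^2I)^{1/2}\Sigma^{-1/2}G$. Then $G'+\sigma_n\Xi$ has the law of $G$, so $Eg(G')\ge c$. Hence $h(G')\ge-C$ with probability at least $c/2$. The Gaussian Poincar\'e inequality gives $\mathrm{var}\,h(G')\le M$, and therefore $h(G')\ge-O_P(1)$. Furthermore $\|G-G'\|_F\le M\sigma_n^2\|G\|_F=O_P(1)$. It follows that
\[
h(G)\ge-O_P(1).
\]

With probability tending to one, all the ratios $\|\Delta G_i\|/\sqrt p$ lie in $[1/2,2]$. Given such a $G$, the draws in (a) are all within $(np)^{-1}$ of $\Delta_{jj}$ and $\|\Delta G_i\|$, on the logarithmic scale, with probability at least $(Cnp)^{-(n+p)}$. For these draws $\|\tilde G-G\|_F\le C\|G\|_F/(np)$. So, outside a set of $G$ of vanishing probability, they all satisfy
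\[
g(\tilde G)\ge\Phi\big(-\sqrt{\log n}/\sigma_n\big)\ge\exp\big(-C\sqrt{np}\,\log n\big).
\]
Once $Y\in\mathcal Y$, we have $\rho(A_\phi(Y),\Sigma)\ge e-\eps'$ with probability at least $\exp(-Kp)$. As $\tilde\Delta^{-1}\Delta\to I$, the candidate then has accuracy at least $e-\eps'-o(1)$ for $\hat R$.

Multiplying the three probabilities shows that each candidate succeeds with conditional probability at least $\exp(-L_n)$, if $C_2$ is large. So some candidate succeeds with probability tending to one, which proves (\ref{claim}). Theorem \ref{t1} now gives
\[
\beta(T_N;\Sigma,\lambda N/n)\ge\Phi\{-z_\alpha+\lambda(N/n)\gamma_B(e-\eps')\}-o(1),
\]
uniformly over $\cB_M$. For $B$ large and $\eps'$ small, this is at least $\beta(\phi;\Sigma,\lambda)-\eps-o(1)$.

\paragraph{Necessity.} Suppose that $p\ge cn^2/\log n$ along a subsequence. By Theorem \ref{t2} we may assume $p\le n^2$ there. Use (D2), and store the permutations in the scales. For the $j$th coordinate of block $l$, with $j\le d$, let the diagonal entry of $\Delta^2$ be $1+a\Pi_l(j)/d$. Let all other diagonal entries be one, and put $\Sigma=\Delta\Sigma_*\Delta$. Choose $a$ so small that $\Sigma\in\cB_M$ with probability tending to one, and that Lemma \ref{lower} holds with $\mu=1/2$ for $N\le2n$. As before, every scalar-invariant test has average efficiency at most $e(1/2)$.

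Now define a test $\phi$ that is not invariant. It estimates each $\Sigma_{jj}$ by the median of $X_{1j}^2,\ldots,X_{nj}^2$, divided by $m_F$. It reads off the $\Pi_l(j)$ by rounding, and uses identity permutations if the results are not permutations. It then forms the corresponding $\Delta$ and $A_*$, and applies $W_1$ to the vectors $A_*^{1/2}\Delta^{-1}X_i$. The decoding is unaffected by sign changes of the observations, so $\phi$ has level $\alpha$.

By (\ref{diag}) and the proof of Lemma \ref{pilot}, the estimates differ from $\Delta_{jj}^2$ by $o_P(1/d)$, uniformly in $j$. So the decoding is correct with probability tending to one under $H_0$. The same holds under the alternative, because the likelihood ratio $\mathcal L$ has bounded second moment. By Theorem \ref{t1}(iii) and (\ref{limits}), the average power of $\phi$ tends to $\Phi\{-z_\alpha+\lambda e(1)\}$. Since $e(1/2)<e(1)$, the test $\phi$ is not matched. \qed

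\subsection{Proof of Theorem \ref{t4}}
The model is (D1). As $p/N^2\to\infty$, Lemma \ref{lower} applies with $\mu=0$ for every $a$. A scalar-invariant test behaves at $\Sigma$ as it does at $\Sigma_*$, which gives the upper bound. By (\ref{diag}), (\ref{limits}) and Lemma \ref{pilot}, $\rho(I,\hat R)^2\to2/(2+a)$, while $\rho(I,\Sigma)^2\to(2+a)/(2+2a)$. The other two statements follow from Theorem \ref{t1}. \qed

\begin{thebibliography}{99}
\bibitem{bs} \textsc{Bai, Z. and Saranadasa, H.} (1996). Effect of high dimension: by an example of a two sample problem. {\it Statistica Sinica}, {\bf 6}, 311--329.
\bibitem{bsi} \textsc{Bai, Z. and Silverstein, J. W.} (2010). {\it Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.
\bibitem{bl} \textsc{Bakry, D. and Ledoux, M.} (1996). L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. {\it Inventiones Mathematicae}, {\bf 123}, 259--281.
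\bibitem{cgs} \textsc{Chen, L. H. Y., Goldstein, L. and Shao, Q.-M.} (2011). {\it Normal Approximation by Stein's Method}. Springer.
\bibitem{cq} \textsc{Chen, S. X. and Qin, Y.-L.} (2010). A two-sample test for high-dimensional data with applications to gene-set testing. {\it The Annals of Statistics}, {\bf 38}, 808--835.
\bibitem{ds} \textsc{Davidson, K. R. and Szarek, S. J.} (2001). Local operator theory, random matrices and Banach spaces. In {\it Handbook of the Geometry of Banach Spaces}, Vol.\ I, 317--366. North-Holland.
\bibitem{da} \textsc{Dawid, A. P.} (1981). Some matrix-variate distribution theory: notational considerations and a Bayesian application. {\it Biometrika}, {\bf 68}, 265--274.
\bibitem{dj} \textsc{de Jong, P.} (1987). A central limit theorem for generalized quadratic forms. {\it Probability Theory and Related Fields}, {\bf 75}, 261--277.
\bibitem{f} \textsc{Feng, L.} (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.
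\bibitem{flm} \textsc{Feng, L., Liu, B. and Ma, Y.} (2021). An inverse norm sign test of location parameter for high-dimensional data. {\it Journal of Business and Economic Statistics}, {\bf 39}, 807--815.
\bibitem{fs} \textsc{Feng, L. and Sun, F.} (2016). Spatial-sign based high-dimensional location test. {\it Electronic Journal of Statistics}, {\bf 10}, 2420--2434. arXiv:1506.08312.
\bibitem{fzw} \textsc{Feng, L., Zhou, L. and Wang, X.} (2026). Elliptical regularized Hotelling testing for high dimensional data. arXiv:2606.25942.
\bibitem{hpt} \textsc{Hansen, P. R., Ploberger, W. and Tong, C.} (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.
\bibitem{kr} \textsc{Kim, I. and Ramdas, A.} (2024). Dimension-agnostic inference using cross U-statistics. {\it Bernoulli}, {\bf 30}, 683--711.
\bibitem{kv} \textsc{Kong, W. and Valiant, G.} (2018). Estimating learnability in the sublinear data regime. {\it Advances in Neural Information Processing Systems}, {\bf 31}.
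\bibitem{le} \textsc{Ledoux, M.} (2001). {\it The Concentration of Measure Phenomenon}. American Mathematical Society.
\bibitem{lr} \textsc{Lehmann, E. L. and Romano, J. P.} (2005). {\it Testing Statistical Hypotheses}, 3rd ed. Springer.
\bibitem{li} \textsc{Li, H., Aue, A., Paul, D., Peng, J. and Wang, P.} (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. {\it The Annals of Statistics}, {\bf 48}, 1815--1847.
\bibitem{mu} \textsc{Muirhead, R. J.} (1982). {\it Aspects of Multivariate Statistical Theory}. Wiley.
\bibitem{pa} \textsc{Park, J. and Ayyala, D. N.} (2013). A test for the mean vector in large dimension and small samples. {\it Journal of Statistical Planning and Inference}, {\bf 143}, 929--943.
\bibitem{pi} \textsc{Pisier, G.} (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. {\it S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique, Expos\'e 5.
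\bibitem{rl} \textsc{Robinson, B. D. and Latimer, V.} (2025). Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.
\bibitem{sd} \textsc{Srivastava, M. S. and Du, M.} (2008). A test for the mean vector with fewer observations than the dimension. {\it Journal of Multivariate Analysis}, {\bf 99}, 386--402.
\bibitem{wa} \textsc{Wald, A.} (1943). Tests of statistical hypotheses concerning several parameters when the number of observations is large. {\it Transactions of the American Mathematical Society}, {\bf 54}, 426--482.
\bibitem{wpl} \textsc{Wang, L., Peng, B. and Li, R.} (2015). A high-dimensional nonparametric multivariate test for mean vector. {\it Journal of the American Statistical Association}, {\bf 110}, 1658--1669.
\bibitem{wp} \textsc{Wang, P.} (2026). Finite-sample calibration and power benchmarks in two-sample random-integration tests. arXiv:2611.00865.
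\bibitem{zfw} \textsc{Zhao, P., Feng, L. and Wang, X.} (2026). Cauchy-combined Hettmansperger--Randles location tests in high dimensions. arXiv:2610.04251.
\end{thebibliography}
\end{document}
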